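# A SHORT PROOF OF THE STRONG CONVERGENCE OF KERNEL REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $m_n(x)$ be the kernel estimate of $m(x)=E(Y\mid X=x)$ from an i.i.d. sample in $R^d\times R$, with window width $h_n\to0$ and a kernel lying between two positive multiples of the indicator of a ball centered at $0$. Zhao and Fang proved that $m_n(X)\to m(X)$ a.s., for any distribution of $X$, in two cases: when $E|Y|^p<\infty$ and $nh_n^d\ge cn^{\alpha}$ with $1/p<\alpha<1$, and when $E\exp(t|Y|^\lambda)<\infty$ and $nh_n^d\ge c(\log n)^{1+\alpha}$ with $\alpha>1/\lambda$ (here $c,p,t,\lambda>0$). We give a short, self-contained proof of both results. It reduces them to the sign of a single sum, which is determined by one covering argument and one application of Markov's inequality.

## § 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $R^d\times R$ with $E|Y|<\infty$, and let $\mu$ be the law of $X$. Given window widths $h_n>0$, the kernel estimate of $m(x)=E(Y\mid X=x)$ is

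$$m_n(x)=\sum_{i=1}^nK\Big(\frac{X_i-x}{h_n}\Big)Y_i\Big/\sum_{i=1}^nK\Big(\frac{X_i-x}{h_n}\Big),\tag{1}$$

with $0/0=0$.

For bounded $Y$ and arbitrary $\mu$, strong pointwise consistency of $m_n$ is due to Devroye [2]. Greblicki, Krzyżak and Pawlak [3] admitted kernels of unbounded support. Zhao and Fang [1] replaced boundedness by moment conditions. For later work on unbounded $Y$, see Kozek, Leslie and Schuster [4] and Walk [5].

The proof in [1] separates the error into two parts and cuts each into three pieces. The shortest earlier route known to us truncates $Y$ once and then follows the bounded case, applying a Bernstein-type inequality to the numerator and the denominator of (1). Both routes also need two facts about $\mu$: the Lebesgue–Besicovitch differentiation theorem, and Devroye's lower bound for the mass of small balls. These are Lemmas 1 and 2 of [1].

The proof below quotes neither fact, nor any concentration inequality. Subtracting a constant from $Y$ reduces the problem to showing that the numerator of (1) is eventually positive where $m>0$. The denominator then needs no estimate, no sum is centered, and no local average has to be shown to converge. A positive lower bound for one kernel integral is enough, and it follows directly from a covering of the exceptional set.

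Throughout, $\|\cdot\|$ is any norm on $R^d$, and $K$ is a Borel function such that

$$\tilde c_1I(\|x\|\le r)\le K(x)\le\tilde c_2I(\|x\|\le r)\tag{2}$$

for some $r,\tilde c_1,\tilde c_2>0$. The two theorems of Zhao and Fang are as follows.

**Theorem 1.** *Assume (2) and $h_n\to0$. If $E|Y|^p<\infty$ for some $p>1$, and $\inf_n h_n^d/n^{\alpha-1}>0$ for some $\alpha\in(1/p,1)$, then*

$$m_n(X)\to m(X)\quad\text{a.s.}\tag{3}$$

**Theorem 2.** *Assume (2) and $h_n\to0$. If $E\exp(t|Y|^\lambda)<\infty$ for some $t,\lambda>0$, and $\inf_{n\ge2}nh_n^d/(\log n)^{1+\alpha}>0$ for some $\alpha>1/\lambda$, then (3) holds.*

We prove them together, in the following form.

**Theorem 3.** *Assume (2), $h_n\to0$ and $E|Y|<\infty$. Suppose that there are positive numbers $a_n\uparrow\infty$ with*

$$\sum_nP(|Y|>a_n)<\infty,\qquad\frac{nh_n^d}{a_n\log n}\to\infty.\tag{4}$$

*Then $m_n(x)\to m(x)$ a.s. for $\mu$-a.e. $x$, and (3) holds.*

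We claim no priority for Theorem 3 as a statement, and have not compared it in detail with the results of [4] and [5]. The contribution is the proof, whose individual devices have earlier sources. The truncation levels and the use of a polynomial majorant of the exponential are in [1]. Locating an estimate by the sign of a monotone estimating equation is familiar from Huber [6]. Lemma 1 is an easy case of Besicovitch's covering theorem [7]; see also [8, Lemma 4.1 and § 5]. Lemma 2 adapts the classical proof that a singular measure has derivative zero [8, Lemma 5.8]. None of these results is assumed below.

## § 2. Proof of the Theorems

Multiplying $K$ by a constant does not change $m_n$, so we take $\tilde c_2=1$. Balls are closed, $|B|$ is the Lebesgue measure of $B$, and $f^+,f^-$ are the positive and negative parts of $f$.

**Lemma 1.** *Let $C\subset R^d$ be bounded. Suppose each $x\in C$ is given a ball centered at $x$ whose radius $\rho(x)$ is one of the numbers $rh_n$, where $h_n\to0$. Then some finite or countable family of these balls covers $C$ and contains no point of $R^d$ more than $3^d$ times.*

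*Proof.* Every nonempty subset of $\{rh_n\}$ has a largest element. So we may choose $x_1,x_2,\dots$ in turn, taking for $x_j$ a point of largest radius among the points of $C$ not covered by the balls already chosen. We stop if no such point remains. Then

$$\|x_i-x_j\|>\rho(x_i)\ge\rho(x_j)\qquad(i<j).\tag{5}$$

If some $x\in C$ were never covered, the $x_j$ would be infinitely many points of $C$ at mutual distances greater than $\rho(x)$. This is impossible, since $C$ is bounded.

Suppose $z$ lies in two chosen balls, with centers $z+u$ and $z+v$, where $\|u\|\le\|v\|$. By (5), $\|u-v\|>\|v\|$. Hence $u\ne0$, and

$$\Big\|u-\frac{\|u\|}{\|v\|}v\Big\|\ge\|u-v\|-(\|v\|-\|u\|)>\|u\|.$$

Thus the unit vectors pointing from $z$ to the centers of the chosen balls containing $z$ are more than $1$ apart. The balls of radius $1/2$ about these vectors are disjoint and lie in a ball of radius $3/2$, so there are at most $3^d$ of them. ∎

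**Lemma 2.** *Assume (2) and $h_n\to0$. Let $f$ be a $\mu$-integrable Borel function, and put*

$$\psi_n(x)=\int K\Big(\frac{u-x}{h_n}\Big)f(u)\,\mu(du).$$

*Then $\liminf_n\psi_n(x)/h_n^d>0$ for $\mu$-a.e. $x$ with $f(x)>0$.*

*Proof.* The set where $f>0$ and $\liminf_n\psi_n/h_n^d\le0$ is Borel. By inner regularity, it suffices to show that each compact subset $C$ of it is $\mu$-null.

Fix $\eta>0$. Each $x\in C$ is the center of a ball $B$ of some radius $rh_n\le\eta$ for which $\psi_n(x)\le\eta|B|$. By (2),

$$\tilde c_1\int_Bf^+d\mu\le\int_Bf^-d\mu+\eta|B|.$$

These balls lie in $C_\eta=\{u:\operatorname{dist}(u,C)\le\eta\}$. Summing over the family given by Lemma 1, we get

$$\tilde c_1\int_Cf\,d\mu\le3^d\Big(\int_{C_\eta}f^-d\mu+\eta|C_\eta|\Big).$$

As $\eta\downarrow0$, the bounded sets $C_\eta$ decrease to $C$, on which $f^-=0$. So the right side tends to $0$. Since $f>0$ on $C$, it follows that $\mu(C)=0$. ∎

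**Proof of Theorem 3.** It is enough to prove that, for $\mu$-a.e. $x$ with $m(x)>0$, almost surely

$$S_n(x)=\sum_{i=1}^nK\Big(\frac{X_i-x}{h_n}\Big)Y_i>0\quad\text{for all large }n.\tag{6}$$

Indeed, the hypotheses also hold for $Y-q$ and $q-Y$, with $a_n+|q|$ in place of $a_n$. Apply (6) to these variables for every rational $q$. For $\mu$-a.e. $x$, almost surely, any rationals $q<m(x)<q'$ then satisfy $q<m_n(x)<q'$ for all large $n$. (The strict inequality in (6) excludes a zero denominator.) Hence $m_n(x)\to m(x)$ a.s., and Fubini's theorem gives (3).

To prove (6), put

$$\varphi_k(y)=y-\min(y^2/k,|y|),\qquad f_k(x)=E(\varphi_k(Y)\mid X=x),\qquad k=1,2,\dots.$$

Since $|\varphi_k(y)|\le2|y|$ and $\varphi_k(y)\to y$, each $f_k$ is $\mu$-integrable and $f_k\to m$ $\mu$-a.e. Apply Lemma 2 to every $f_k$. For $\mu$-a.e. $x$ with $m(x)>0$, we obtain $k$ and $\eta>0$ such that

$$E\{V_n\varphi_k(Y)\}\ge\eta h_n^d\quad\text{for all large }n,\qquad\text{where }V_n=K\Big(\frac{X-x}{h_n}\Big).\tag{7}$$

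Fix such $x$, $k$ and $\eta$.

For every real $z$,

$$e^{-z}I(z\ge-1)\le1-z+\min(z^2,|z|).$$

For $|z|\le1$ this follows from the exponential series. For $|z|>1$ the left side is at most $1$ and the right side is at least $1$. Taking $z=V_nY/a_n$ and using $0\le V_n\le1$, we get, as soon as $a_n\ge k$,

$$e^{-V_nY/a_n}I(|Y|\le a_n)\le1-V_n\varphi_k(Y)/a_n.\tag{8}$$

Let $G_n=\{\max_{i\le n}|Y_i|\le a_n\}$. By Markov's inequality and independence, followed by (8), (7) and (4), for all large $n$,

$$\begin{aligned}P(S_n(x)\le0,\ G_n)&\le E\{e^{-S_n(x)/a_n}I(G_n)\}=\big[E\{e^{-V_nY/a_n}I(|Y|\le a_n)\}\big]^n\\&\le(1-\eta h_n^d/a_n)^n\le\exp(-\eta nh_n^d/a_n)\le n^{-2}.\end{aligned}$$

By the Borel–Cantelli lemma, almost surely only finitely many of the events $\{S_n(x)\le0\}\cap G_n$ occur. The same lemma and (4) show that almost surely $|Y_i|\le a_i$ for all large $i$. Since $a_n\uparrow\infty$, almost surely $G_n$ occurs for all large $n$. This proves (6). ∎

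**Proof of Theorems 1 and 2.** Either moment condition implies $E|Y|<\infty$. Take $a_n=n^{1/p}$ for Theorem 1, and $a_n=(t^{-1}\log(n+1))^{1/\lambda}$ for Theorem 2.

The first condition in (4) follows from $\sum_{n\ge1}P(Z>n)\le EZ$, with $Z=|Y|^p$ and $Z=\exp(t|Y|^\lambda)$ respectively. For $n\ge2$, the ratio in (4) is at least a positive constant times $n^{\alpha-1/p}/\log n$ in the first case, and times $(\log n)^{\alpha-1/\lambda}$ in the second. Both tend to infinity, so Theorem 3 applies. ∎
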